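# Sharp Sample Thresholds for Offline Decentralized Quadratic Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** In offline decentralized multi-agent reinforcement learning, each agent learns from a log that records the shared reward and its own action, but not the actions of its teammates. Such logs are usually treated as biased and corrected by optimism. We ask how much of the optimal joint policy they contain, and at what sample size it becomes visible. We answer this for quadratic teams with $N$ agents and Gaussian behavior policies. If all logs come from one behavior policy, each factor of $N$ in the sample size $n$ buys exactly one step of Chebyshev iteration: for $N^k\ll n\ll N^{k+1}$, the minimax loss converges to the worst-case error of $k$ steps. If each log has its own behavior policy, learning is all-or-nothing. Behavior cloning is asymptotically minimax optimal below $n=N^{c\log N}$ and the loss vanishes above it, for an explicit constant $c$. The upper bounds use a complex-valued form of value deviation and need no communication. The lower bounds hold even if all logs are pooled. The same method recovers the optimal policy of a stochastic linear-quadratic team.

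## 1 Introduction

Cooperating agents, such as vehicles or robots with different owners, often have to be trained from private records. Jiang and Lu [1] formalized this as offline decentralized multi-agent reinforcement learning (MARL). Each agent holds an independently collected dataset that omits the actions of the others, and different datasets may come from different behavior policies. The teammates in an agent's data therefore differ from those it meets in execution.

To reduce this *transition bias*, [1] gives more weight to outcomes of high value (*value deviation*) and flattens the empirical transitions (*transition normalization*). Its analysis shows that the modified Bellman operator converges under a condition on the discount factor. It does not say whether the datasets determine the optimal joint policy, how large they must be, or what is lost when their behavior policies differ.

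In this paper, we settle these questions for the quadratic team of Radner [2] under Gaussian behavior policies. The starting point is that *the strength of value deviation is the variable of a generating function*. If an agent weights its samples by $e^{\beta r}$, the Taylor coefficients of its mean action are its own coordinates of $g,Hg,H^2g,\dots$, up to sign. Here $g$ is the gradient of the team reward and $H$ is its curvature. A multiplication by $H$ would normally require a model and a round of messages. The shared reward supplies it at a statistical cost, which we determine.

- With a common behavior policy, $k$ steps cost $\Theta(N^k)$ samples, and no method does better (Theorem 1).
- With different behavior policies, no polynomial sample size improves on behavior cloning in the worst case. The loss then falls to zero at a sharp quasi-polynomial threshold (Theorem 2).
- With linear dynamics and unknown noise, each dataset alone determines its owner's part of the optimal controller (Theorem 3).

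To our knowledge, these are the first sharp sample thresholds for this model.

## 2 Preliminaries

We begin with a one-step game. Each of $N$ agents chooses $a_i\in\mathbb R$, and all receive
$$r=r_0-\tfrac12\|a-a^*\|_H^2+\xi ,\qquad \kappa^{-1}I\preceq H\preceq I .$$
Here $\|x\|_H^2=x^\top Hx$, and $\xi\sim\mathcal N(0,\sigma^2)$ is independent noise with $\sigma^2\le N$. As in the matrix game of [1], $r$ plays the role of the value of the next state.

The dataset $\mathcal B_i$ consists of $n$ independent pairs $(a_i,r)$ generated by $a\sim\mathcal N(\mu^i,I)$. The datasets are mutually independent. The agents know $N$ and $\kappa>1$, but not $r_0,a^*,H,\sigma$ or the $\mu^i$. We write $v^i=a^*-\mu^i$. Agent $i$ computes $\hat a_i$ from $\mathcal B_i$, and the **loss** is
$$\mathcal L(\hat a)=\tfrac1N\|\hat a-a^*\|_H^2 .$$
We study the minimax expected loss over two classes of instances.

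- **Common behavior**, $\mathcal R_{\rm com}(N,n)$: all $\mu^i$ equal one vector $\mu$, and $\mathcal L(\mu)\le1$.
- **Heterogeneous behavior**, $\mathcal R_{\rm het}(N,n)$: the $\mu^i$ are arbitrary subject to $\|v^i\|_\infty\le1$.

An instance of the second class with equal $\mu^i$ belongs to the first. In both classes, **behavior cloning**, where each agent plays its average logged action, has expected loss at most $1+1/n$. For comparison, when $\sigma=0$, a dataset of $\binom{N+2}{2}$ *joint* actions with their rewards determines $a^*$ almost surely.

To see the difficulty, take $N=2$, $\mu=0$, and the two games
$$H=\frac13\begin{pmatrix}2&\mp1\\ \mp1&2\end{pmatrix},\qquad a^*=\big(1,\pm\tfrac12\big).\tag{1}$$
Both have $Ha^*=(\frac12,0)$, and each agent has the same offline Q-function $\mathbb E[r\mid a_i]$ in both. Yet agent 2 must move in opposite directions. Its data do distinguish the games, but only at a higher order: $\mathbb E[a_2(r-\mathbb Er)^2]=\pm\frac13$.

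Throughout, $C$ is an absolute constant, $T_k$ is the Chebyshev polynomial of degree $k$, and
$$\omega=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \rho_k=\frac1{\cosh k\omega},\qquad q_k(x)=\rho_k\,T_k\Big(\frac{\kappa+1-2\kappa x}{\kappa-1}\Big).$$
Thus $q_k(0)=1$ and $|q_k|\le\rho_k$ on $[1/\kappa,1]$. The number $\rho_k^2$ is the classical worst-case relative loss after $k$ steps of Chebyshev iteration.

## 3 Learning from Own-Action Datasets

We first show what a single dataset contains, and then determine the cost of extracting it. All proofs are in the Appendix.

### 3.1 Complex Value Deviation

The value deviation weight of [1] has the form $1+\beta(V-\mathbb EV)$ and is followed by normalization. We use its exponential version, apply it to whole samples, and let $\beta$ be complex. For a statistic $f$ of one sample, define
$$m_f(\beta)=\frac{\mathbb E[f e^{\beta r}]}{\mathbb E[e^{\beta r}]} .$$
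For a real polynomial $q$ and a radius $0<\eta<1$, define the average
$$\langle m,q\rangle=\operatorname{Re}\frac1{2\pi}\int_0^{2\pi}m(\beta)\,q(-1/\beta)\,d\varphi,\qquad \beta=\eta e^{\mathrm i\varphi}.$$

**Proposition 1.** *Under the distribution of $\mathcal B_i$, for $|\beta|<1$,*
$$m_{a_i}(\beta)=a_i^*-\sum_{j\ge0}(-\beta)^j(H^jv^i)_i,\qquad \langle m_{a_i},q\rangle=q(0)\,a_i^*-\big(q(H)v^i\big)_i .$$

Taking $q=q_k$ gives coordinate $i$ of the $k$-th Chebyshev iterate started at $\mu^i$. It tends to $a_i^*$ as $k\to\infty$, whatever $\mu^i$ is. Algorithm 1 estimates it.

> **Algorithm 1.** Input: a dataset, a statistic $f$, a polynomial $q$, and integers $1\le k\le D$.
> 1. Set $\eta=\frac18\sqrt{k/D}$, and let $\bar f$ be the sample mean of $f$.
> 2. For $|\beta|=\eta$, form the weighted mean $\sum_l f^le^{\beta r^l}\big/\sum_l e^{\beta r^l}$. Use $\bar f$ if the denominator is zero.
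> 3. Project it onto the disc of radius $10e^k$ around $\bar f$, and call the result $\hat m_f(\beta)$.
> 4. Return $\langle\hat m_f,q\rangle$.

In the one-step game, agent $i$ uses $f=a_i$, $q=q_k$ and $D=N+k$.

Nonnegative weights are a poor substitute. Let $z=a-\mu$, let $\lambda\ge0$ have mean one, and put $u=\mathbb E[\lambda z]$. The Gibbs variational inequality and Jensen's inequality give
$$\|u\|^2\le\mathbb E[\lambda\log\lambda]+\tfrac12\|u\|^2\le\log\mathbb E\lambda^2+\tfrac12\|u\|^2 .$$
So a common nonnegative weight that moves every mean action by a constant has second moment $e^{\Omega(N)}$.

### 3.2 Common Behavior Policy

The next proposition is a converse to Proposition 1. If the coefficients of $\beta,\dots,\beta^k$ vanish, an agent can need order $N^{k+1}$ samples to learn even the direction in which to move.

**Proposition 2.** *Let $H\succ0$ have exactly $k+1$ distinct eigenvalues, the largest equal to $1$, each of multiplicity at least $b\ge14$. Let $v_i=\Delta>0$ and $(H^jv)_i=0$ for $1\le j\le k$. If $k=0$, assume $\Delta\le1$. For $z\sim\mathcal N(0,I)$, let $\mathbb P_\pm$ be the law of $(\pm z_i,-\frac12\|z-v\|_H^2)$. Then*
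$$\mathrm{TV}(\mathbb P_+^{\,n},\mathbb P_-^{\,n})\le2\Delta\sqrt{n\,(3/b)^{k+1}} .$$

**Theorem 1.** *For all $N$, $n$ and $\kappa>1$,*
$$\mathcal R_{\rm com}\le\Big(\rho_k+\sqrt{\big(C(1+N/k)\big)^k/n}\,\Big)^2\qquad(k\ge1),$$
$$\mathcal R_{\rm com}\ge\rho_k^2\Big(1-\sqrt{\kappa n\,\big(48(k+1)/N\big)^{k+1}}\,\Big)\qquad(k\ge0).$$
*In particular, fix $\kappa$ and $k\ge0$, and let $N\to\infty$ with $n/N^k\to\infty$ and $n/N^{k+1}\to0$. Then*
$$\mathcal R_{\rm com}(N,n)\to\rho_k^2 .$$
*Algorithm 1 attains the upper bound. The lower bound holds with $\sigma=0$, even for a central learner that reads all the datasets.*

Hence a fixed target loss $\epsilon\in(\rho_k^2,\rho_{k-1}^2)$ requires $\Theta(N^k)$ samples per agent. For large $\kappa$ and small $\epsilon$, the exponent is about $\frac14\sqrt\kappa\log(4/\epsilon)$. Communication after the data have been collected does not reduce it.

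### 3.3 Heterogeneous Behavior Policies

With a common behavior policy, the agents compute coordinates of one vector. With different behavior policies, they compute coordinates of $N$ different vectors, and the error of each vector may be concentrated on its owner's coordinate. This changes the answer completely.

**Theorem 2.** *Fix $\kappa>1$, and let $N,n\to\infty$ with $\log n/(\log N)^2\to\alpha$. Then*
$$\mathcal R_{\rm het}(N,n)\to\begin{cases}1,&\alpha<1/(2\omega),\\[2pt]0,&\alpha>1/(2\omega).\end{cases}$$
*Behavior cloning attains the first limit and Algorithm 1 attains the second. The lower bound holds for a central learner that knows $H$, with $\sigma=0$, and with $\max_{i\ne j}|v_j^i|\to0$.*

The last condition says that in every dataset, the mean action of every teammate is almost optimal. The miscoordination that [1] attributes to diverse behavior policies is therefore a statistical obstruction. Below the threshold, no modification of the transitions can remove it.

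### 3.4 An Instantiation with Dynamics

Now let the state be $s\in\mathbb R^d$, let the discount factor be $\gamma\in(0,1)$, and let
$$s'=As+Ba+w,\qquad r=r_0-\tfrac12\big(s^\top Ms+\|a-Ks\|_H^2\big)+\xi .$$
All matrices are unknown. We assume that $M,H\succ0$, that $(\sqrt\gamma A,B)$ is stabilizable, and that $w\sim\mathcal N(0,W)$ is independent noise. Let $\mathbf H\succ0$ be the matrix of the quadratic form in parentheses, as a function of $(s,a)$.

The dataset $\mathcal B_i$ holds $n$ independent tuples $(s,a_i,r,s')$ with $(s,a)\sim\mathcal N(0,\Sigma^i)$. The matrix $\Sigma^i\succ0$ is unknown and may depend on $i$. We assume that the eigenvalues of $\Sigma^i\mathbf H$ lie in $[1/\kappa,1]$, and that each coordinate of $y=(s,a_i,s')$ has variance at most one. Both conditions hold in suitable units for large enough $\kappa$.

Let $L_i$ be the linear map $(s,a)\mapsto(s,a_i,As+Ba)$, and put $\Omega^i=L_i\mathbf H^{-1}L_i^\top$.

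**Theorem 3.** *The matrix $\Omega^i$ determines agent $i$'s part of the optimal joint policy, and determines $V^*$ up to an additive constant. For $k\ge1$, run Algorithm 1 on $\mathcal B_i$ with*
$$f=y_jy_l,\qquad q(x)=(1-q_k(x))^2/x,\qquad D=N+d+k.$$
*The output estimates $\Omega^i_{jl}$ with root mean square error at most $3\kappa\rho_k+(CD/k)^k/\sqrt n$.*

Letting $k$ grow slowly with $n$ gives a consistent estimator. Thus the datasets identify the optimal joint policy and a common value function, although their transition probabilities differ. The method separates the teammates' actions from the noise $w$ because only the former enter the current reward.

This dependence of the reward on the actions cannot be dropped. Take $r=-s^2$, $A=1$, two agents, and standard Gaussian $(s,a)$. Consider $B=(1,0)$ or $B=(0,1)$ with $W=2$, and $B=(1,1)$ with $W=1$. Neither agent can distinguish the third system from the one in which it alone has control, where it must play $-s$. If both do so in the third system, then $s'=-s+w$, which is not optimal.

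## 4 Related Work

### 4.1 Decentralized and Offline MARL

Optimism toward teammates goes back to distributed Q-learning [3], whose guarantee concerns deterministic environments. Our setting, and the idea of reweighting an own-action dataset by value, come from [1]. Zhan et al. [4] learn equilibria offline from polynomially many samples when rewards have low interaction rank, which covers pairwise interactions. Their datasets contain joint actions. The guarantees in [5] for local datasets include bias terms for the information that is not shared. The cooperative linear-quadratic method of [6] uses the inputs of coupled agents.

### 4.2 Polynomial Methods

Exponential reward weights are standard in reward-weighted regression [7], and the coefficient of $\beta$ in Proposition 1 is the policy gradient of [8]. Extrapolating a partition function from its Taylor coefficients is the idea of Barvinok's method [9]. The optimality of Chebyshev iteration, with hard spectra placed at the alternation points, is classical [10]. Pairing polynomial approximation with moment matching is a standard route to minimax rates [11, 12], and [13] uses polynomials to estimate a quadratic form in an inverse covariance. Our lower bounds also use scores obtained by integration by parts, as in [14], and the arguments of Le Cam and Assouad [15].

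*These works do not determine how much of the optimal joint policy can be recovered from own-action datasets of a given size.*

## 5 Examples

The following values are calculated from the results above. We ran no experiments.

**Two agents.** In both games (1), the polynomial $q(x)=(1-x)(1-3x)$ satisfies $q(H)=0$. Proposition 1 gives
$$a_i^*=4\,\mathbb E[a_i(r-\mathbb Er)]+\tfrac32\,\mathbb E[a_i(r-\mathbb Er)^2],$$
which is $1$ for agent 1 and $\pm\frac12$ for agent 2.

**Many agents.** For $\kappa=9$, the limiting minimax losses are as follows.

| $n$ | $N^{0.5}$ | $N^{1.5}$ | $N^{2.5}$ | $N^{3.5}$ | $N^{0.49\log_2N}$ | $N^{0.51\log_2N}$ |
|---|---|---|---|---|---|---|
| Common | 1 | 0.64 | 0.221 | 0.061 | 0 | 0 |
| Heterogeneous | 1 | 1 | 1 | 1 | 1 | 0 |

## 6 Conclusion

In a quadratic team, own-action datasets contain the optimal joint policy. With a common behavior policy, they reveal it one Chebyshev step per factor of $N$ in the sample size. With heterogeneous behavior policies, the worst-case loss stays at that of behavior cloning until a sharp quasi-polynomial threshold. The lower bounds apply to every model class that contains our one-step games. The upper bounds rely on quadratic rewards and Gaussian behavior, and their constants are large. We have not determined the limiting loss exactly at the thresholds, or matching lower bounds for Theorem 3.

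## Appendix A: Proofs

For random variables, $\|\cdot\|_p$ denotes the $L^p$ norm.

### A.1 Proof of Proposition 1

Let $z\sim\mathcal N(0,I)$ and $R=(I+\beta H)^{-1}$. Completing the square and continuing analytically gives, for $\operatorname{Re}\beta>-1$ and $\theta\in\mathbb C^N$,
$$\mathbb E\,e^{\theta^\top z-\frac\beta2\|z-v\|_H^2}=\det(R)^{1/2}\exp\Big(\tfrac12\theta^\top R\theta+\theta^\top(I-R)v-\tfrac\beta2v^\top HRv\Big).\tag{2}$$
Put $a=\mu^i+z$ and $v=v^i$. The factors due to $r_0$ and $\xi$ cancel in $m_{a_i}$. Differentiating at $\theta=0$ gives $m_{a_i}(\beta)=a_i^*-(Rv^i)_i$, which expands to the stated series.

For any real power series $m(\beta)=\sum_jc_j(-\beta)^j$ convergent in the unit disc, orthogonality on the circle gives $\langle m,x^j\rangle=c_j$. The second formula follows by linearity. ∎

### A.2 Upper Bounds in Theorems 1 and 2

**Lemma 1.** *Suppose that $\|f-\mathbb Ef\|_4\le5$, and that $\mathbb Ee^{\beta(r-\mathbb Er)}=e^{\psi(\beta)}$ with $|\psi(\beta)|\le2D|\beta|^2$ for $|\beta|\le\frac12$. Then Algorithm 1 satisfies*
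$$\big\|\langle\hat m_f,q\rangle-\langle m_f,q\rangle\big\|_2\le\frac{80e^{2k}}{\sqrt n}\max_{|x|=1/\eta}|q(x)| .$$

*Proof.* Fix $|\beta|=\eta$. Write $m=m_f(\beta)$, $\hat m=\hat m_f(\beta)$, $\lambda=e^{\beta r}/\mathbb Ee^{\beta r}$ and $\Lambda=e^k$. Since $4\eta\le\frac12$,
$$\|\lambda\|_4\le\exp\big(\tfrac14|\psi(4\operatorname{Re}\beta)|+|\psi(\beta)|\big)\le e^{10D\eta^2}\le\Lambda .$$
Hence $|m-\mathbb Ef|=|\mathbb E[(f-\mathbb Ef)\lambda]|\le5\Lambda$.

Let $E_1,E_2,E_3$ be the absolute values of the sample means of the centered variables $f-\mathbb Ef$, $\lambda-1$ and $(f-m)\lambda$. Their $L^2$ norms are at most $5/\sqrt n$, $\Lambda/\sqrt n$ and $10\Lambda^2/\sqrt n$. There are three cases.

- If $E_1>5\Lambda$, then $|\hat m-m|\le10\Lambda+E_1+5\Lambda\le4E_1$.
- If $E_1\le5\Lambda$ and $E_2>\frac12$, then $m$ lies in the disc of step 3, so $|\hat m-m|\le20\Lambda\le40\Lambda E_2$.
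- If $E_1\le5\Lambda$ and $E_2\le\frac12$, then the weighted mean is within $2E_3$ of $m$. Projection onto a disc containing $m$ does not increase this distance.

Thus $\|\hat m-m\|_2\le80\Lambda^2/\sqrt n$. Minkowski's integral inequality finishes the proof. ∎

We check the hypotheses for $f=a_i$. The first holds because $a_i$ is Gaussian with unit variance. By (2),
$$\psi(\beta)=\tfrac12\operatorname{tr}\big(\beta H-\log(I+\beta H)\big)+\tfrac12\beta^2v^\top H^2Rv+\tfrac12\beta^2\sigma^2 .\tag{3}$$
In both classes, $\|Hv\|^2\le\|v\|_H^2\le N$. For $|\beta|\le\frac12$ we have $\|R\|\le2$, and $|x-\log(1+x)|\le|x|^2$ for $|x|\le\frac12$. Therefore $|\psi(\beta)|\le2N|\beta|^2$.

The roots of $q_k$ lie in $[0,1]$. Since $\rho_k\le2e^{-k\omega}$, its leading coefficient has absolute value
$$\rho_k2^{k-1}\Big(\frac{2\kappa}{\kappa-1}\Big)^k\le\Big(\frac{4\kappa}{(\sqrt\kappa+1)^2}\Big)^k\le4^k .$$
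It follows that
$$|q_k(x)|\le(8|x|)^k\qquad(|x|\ge1).\tag{4}$$
Proposition 1 and Lemma 1 now give
$$\big\|\hat a_i-a_i^*+(q_k(H)v^i)_i\big\|_2\le\delta_k:=\sqrt{\big(C(1+N/k)\big)^k/n}.$$

With common behavior, $\|q_k(H)v\|_H\le\rho_k\sqrt N$. Since $H\preceq I$, we obtain $(\mathbb E\mathcal L)^{1/2}\le\rho_k+\delta_k$. For the limit with $k=0$, use behavior cloning.

With heterogeneous behavior, $|(q_k(H)v^i)_i|\le\rho_k\sqrt N$ for each $i$, so $(\mathbb E\mathcal L)^{1/2}\le\rho_k\sqrt N+\delta_k$. If $\alpha>1/(2\omega)$, take $k=\lceil\alpha'\log N\rceil$ with $1/(2\omega)<\alpha'<\alpha$. Then $\rho_k\sqrt N\le2N^{1/2-\alpha'\omega}\to0$ and $\delta_k\to0$. If $\alpha<1/(2\omega)$, use behavior cloning. ∎

### A.3 Proof of Proposition 2

Write $H=\sum_{t=0}^kx_t\Pi_t$, where $1=x_0>\dots>x_k>0$ and the $\Pi_t$ are the spectral projections. The Lagrange weights for evaluation at zero, $\ell_t=\prod_{u\ne t}x_u/(x_u-x_t)$, are nonzero. They are the unique solution of
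$$\sum_t\ell_tx_t^j=\mathbf 1\{j=0\},\qquad0\le j\le k.\tag{5}$$
The hypothesis therefore says that $(\Pi_tv)_i=\ell_t\Delta$. We also have
$$\pi(\beta):=1-\sum_t\frac{\ell_t}{1+\beta x_t}=\prod_t\frac{\beta x_t}{1+\beta x_t}.\tag{6}$$
Indeed, over the common denominator, the numerator of $\pi$ has degree at most $k+1$. It vanishes to order $k+1$ at zero by (5), and $\pi(\infty)=1$.

*Step 1: a path from $\mathbb P_-$ to $\mathbb P_+$.* Since $\ell_t\Delta\ne0$, we may set $\phi_t=\Pi_te_i/\|\Pi_te_i\|$. Write $\Pi_tv=c_t\phi_t+c_t'\phi_t'$, where $c_t'\ge0$ and $\phi_t'$ is a unit vector in the range of $\Pi_t$ orthogonal to $\phi_t$. For $\tau\in[-1,1]$, put
$$v_\tau=\sum_t\Big(\tau c_t\phi_t+\sqrt{c_t'^2+(1-\tau^2)c_t^2}\;\phi_t'\Big),\qquad r_\tau=-\tfrac12\|z-v_\tau\|_H^2 .$$
Then $v_1=v$, the norms $\|\Pi_tv_\tau\|$ do not depend on $\tau$, and $(\Pi_tv_\tau)_i=\tau\ell_t\Delta$.

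For purely imaginary scalars $\theta,\beta$, equations (2) and (6) give
$$F_\tau(\theta,\beta):=\mathbb Ee^{\theta z_i+\beta r_\tau}=\Phi(\beta)\exp\big(\tfrac12\theta^2R_{ii}+\tau\Delta\,\theta\,\pi(\beta)\big),$$
where $\Phi$ does not depend on $\tau$. Hence $F_{-1}(\theta,\beta)=F_1(-\theta,\beta)$, so $(z_i,r_{\pm1})$ has law $\mathbb P_\pm$. Moreover,
$$\partial_\tau F_\tau=\Delta\,\theta\,\pi(\beta)F_\tau .\tag{7}$$

*Step 2: a score along the path.* Let $g=(H(z-v_\tau))_i$. Its variance is at most one. Its mean is $0$ if $k\ge1$, and $-\tau\Delta$ if $k=0$. So $\|g\|_2^2\le2$. Gaussian integration by parts in $z_i$ gives
$$\theta F_\tau=\mathbb E\big[(z_i+\beta g)\,e^{\theta z_i+\beta r_\tau}\big].\tag{8}$$

Let $\Gamma_t$ be half the squared norm of the part of $\Pi_tz$ orthogonal to $\phi_t$ and $\phi_t'$. The $\Gamma_t$ are independent Gamma variables with unit scale and shapes
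$$\nu_t=(\operatorname{rank}\Pi_t-2)/2\ge\max\{6,\,b/3\}.$$
We have $r_\tau=r_\tau'-\sum_tx_t\Gamma_t$, where $r_\tau'$, $z_i$ and $g$ depend only on the components of $z$ along the vectors $\phi_t,\phi_t'$. This triple is therefore independent of the $\Gamma_t$.

Define
$$X_t=1-\frac{\Gamma_t}{\nu_t},\qquad X'=\frac{\nu_0-1}{\Gamma_0}-2+\frac{\Gamma_0}{\nu_0}.$$
A Gamma variable of shape $\nu$ has $\mathbb Ee^{-u\Gamma}=(1+u)^{-\nu}$. Multiplying its density by $\Gamma/\nu$ raises the shape by one, and multiplying by $(\nu-1)/\Gamma$ lowers it by one. Hence
$$\mathbb E[X_te^{-u\Gamma_t}]=\frac u{1+u}\,\mathbb Ee^{-u\Gamma_t},\qquad\mathbb E[X'e^{-u\Gamma_0}]=\frac{u^2}{1+u}\,\mathbb Ee^{-u\Gamma_0}.$$
Set $U_\tau=(z_iX_0+gX')\prod_{t\ge1}X_t$. Apply these identities with $u=\beta x_t$, and use $x_0=1$, (6) and (8). This gives
$$\mathbb E\big[U_\tau e^{\theta z_i+\beta r_\tau}\big]=\theta\,\pi(\beta)F_\tau .\tag{9}$$
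In particular, $\mathbb EU_\tau=0$. The Gamma moments give
$$\mathbb EX_t^2=\frac1{\nu_t},\qquad \mathbb EX'^2=\frac2{\nu_0(\nu_0-2)}\le\frac1{2\nu_0}.$$
Therefore $\|U_\tau\|_2\le2\prod_t\nu_t^{-1/2}\le2(3/b)^{(k+1)/2}$.

*Step 3: $n$ samples.* Take $n$ independent copies, and let $\mathcal D_\tau=(z_i^l,r_\tau^l)_{l\le n}$. For every Borel set $E$,
$$\mathbb P_+^{\,n}(E)-\mathbb P_-^{\,n}(E)=\Delta\int_{-1}^1\mathbb E\Big[\mathbf 1_E(\mathcal D_\tau)\sum_lU_\tau^l\Big]\,d\tau .$$
To see this, note that both sides are finite signed measures in $E$. By (7), (9) and the product rule, they have the same Fourier transform.

Since $\sum_lU_\tau^l$ is centered, the integrand has absolute value at most $\frac12\mathbb E|\sum_lU_\tau^l|\le\frac12\sqrt n\,\|U_\tau\|_2$. The claim follows. ∎

### A.4 Lower Bound in Theorem 1

From now on, take
$$x_t=\frac{1+1/\kappa}2+\frac{1-1/\kappa}2\cos\frac{t\pi}k,\qquad 0\le t\le k,$$
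with $x_0=1$ if $k=0$. Then $q_k(x_t)=(-1)^{k-t}\rho_k$, and $\ell_t$ has sign $(-1)^{k-t}$. By (5), $\sum_t\ell_tq_k(x_t)=q_k(0)=1$, so
$$\sum_t|\ell_t|=1/\rho_k .\tag{10}$$

The bound is trivial unless $b:=\lfloor N/(k+1)\rfloor\ge14$. In that case $b\ge N/(2(k+1))$.

*One block.* Put $Z=\sum_tx_t|\ell_t|$ and $p_t=x_t|\ell_t|/Z$. Choose an orthonormal basis $u_0,\dots,u_k$ of $\mathbb R^{k+1}$ in which $u_t$ has first coordinate $\sqrt{p_t}$. Define
$$J=\sum_tx_tu_tu_t^\top,\qquad h=\Delta\sum_t\frac{\ell_t}{\sqrt{p_t}}\,u_t,\qquad\Delta^2=\frac{\rho_kN}{bZ}.$$
By (5), $h_1=\Delta$ and $(J^jh)_1=0$ for $1\le j\le k$. By (10),
$$\|h\|_J^2=\frac{\Delta^2Z}{\rho_k}=\frac Nb,\qquad(J^{-1})_{11}=\frac1{Z\rho_k}.$$
Since $Z\ge1/(\kappa\rho_k)$, we have $\Delta^2\le2\kappa(k+1)$. If $k=0$, then $\Delta=1$.

*The instances.* Let $H$ be block diagonal with $b$ copies of $J$, padded by an identity block. Let $v$ consist of $b$ copies of $h$, padded by zeros. Let $i_j$ be the first agent of block $j$.

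For $\varsigma\in\{\pm1\}^b$, let $\Xi$ be the diagonal matrix with entry $\varsigma_j$ at $i_j$ and ones elsewhere. Instance $\varsigma$ has curvature $\Xi H\Xi$, optimum $\Xi v$, and $\mu=0$, $r_0=\sigma=0$. It satisfies $\mathcal L(\mu)=1$.

In this instance, a sample of agent $i$ has the law of $(\Xi_{ii}z_i,-\frac12\|z-v\|_H^2)$. Flipping $\varsigma_j$ therefore changes only the law of $\mathcal B_{i_j}$. By independence and Proposition 2, the joint law of *all* datasets changes in total variation by at most $\delta$, where
$$\delta^2=4\Delta^2n(3/b)^{k+1}\le8\kappa(k+1)\,n\Big(\frac{6(k+1)}N\Big)^{k+1}\le\kappa n\Big(\frac{48(k+1)}N\Big)^{k+1}.$$

*The loss.* By Cauchy–Schwarz, $x^\top Jx\ge x_1^2/(J^{-1})_{11}$ for every $x\in\mathbb R^{k+1}$. Hence
$$N\mathcal L(\hat a)\ge Z\rho_k\sum_{j=1}^b(\hat a_{i_j}-\varsigma_j\Delta)^2 .$$
Average over uniform $\varsigma$, pairing the instances that differ only in $\varsigma_j$. Since $(x-\Delta)^2+(x+\Delta)^2\ge2\Delta^2$ for real $x$, each summand has average expectation at least $\Delta^2(1-\delta)$. The average expected loss is thus at least
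$$Z\rho_kb\Delta^2(1-\delta)/N=\rho_k^2(1-\delta).\qquad∎$$

### A.5 Lower Bound in Theorem 2

Choose $\alpha<\alpha'<1/(2\omega)$ and $k=\lceil\alpha'\log N\rceil$, and let $N$ be large. Keep the nodes $x_t$ and weights $\ell_t$ of A.4.

*The curvature.* Partition the frequencies in $\mathbb Z_N$ into orbits $O=\{o,-o\}$. The matrices
$$(Q_O)_{jl}=\frac1N\sum_{o\in O}\cos\frac{2\pi o(j-l)}N$$
are mutually orthogonal real projections. They sum to $I$, have constant diagonals, and have entries of size at most $2/N$.

Give each orbit an independent uniform label in $\{0,\dots,k\}$, and let $\Pi_t$ be the sum of the $Q_O$ with label $t$. Then $\mathbb E\Pi_t=I/(k+1)$. By Hoeffding's inequality, an entry of $\Pi_t$ deviates from its mean by more than $u=3\sqrt{\log N/N}$ with probability at most $2e^{-Nu^2/2}=2N^{-9/2}$.

By a union bound, some labeling has no such deviation. Fix it, and permute the labels so that frequency zero has label $0$. Then $\Pi_t$ has off-diagonal entries of size at most $u$ and constant diagonal $p_t\ge1/(2(k+1))$. Its rank is $Np_t$. Put $H=\sum_tx_t\Pi_t$. The all-ones vector satisfies $H\mathbf 1=\mathbf 1$.

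*The behavior policies.* Define
$$h^i=\sum_t\frac{\ell_t}{p_t}\,\Pi_te_i .$$
By (5), $h_i^i=1$ and $(H^jh^i)_i=0$ for $1\le j\le k$. For $l\ne i$, equation (10) gives
$$|h_l^i|\le\frac{2(k+1)u}{\rho_k}\le2(k+1)u\,e^{k\omega}=N^{\alpha'\omega-1/2+o(1)}\to0 .$$
For $\varsigma=\pm1$, consider the instance with curvature $H$, with $r_0=\sigma=0$, and with
$$a^*=\varsigma\mathbf 1,\qquad\mu^i=\varsigma(\mathbf 1-h^i).$$
Here $v^i=\varsigma h^i$, so both instances belong to the heterogeneous class.

*The loss.* Since $\mu_i^i=0$ and $z$ is symmetric, a sample of agent $i$ has the law of $(\varsigma z_i,-\frac12\|z-h^i\|_H^2)$. Apply Proposition 2 to each dataset and sum over the agents. The two joint laws of all datasets are within total variation
$$\delta=2N\sqrt{n\,\big(6(k+1)/N\big)^{k+1}}=\exp\big(\tfrac12(\alpha-\alpha'+o(1))\log^2N\big)\to0 .$$
For every $\hat a$, the parallelogram law gives
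$$\|\hat a-\mathbf 1\|_H^2+\|\hat a+\mathbf 1\|_H^2\ge2\|\mathbf 1\|_H^2=2N.$$
So one of the two instances has expected loss at least $1-\delta$. ∎

### A.6 Proof of Theorem 3

*Identification.* Put $\tilde A=A+BK$ and $S=BH^{-1}B^\top$. In the variable $a-Ks$, the problem is a standard discounted linear-quadratic problem. Since $(\sqrt\gamma\tilde A,B)$ is stabilizable and $M,H\succ0$, the Riccati equation
$$P=M+\gamma\tilde A^\top P(I+\gamma SP)^{-1}\tilde A$$
has a unique positive semidefinite solution [16]. The optimal value is $V^*(s)=\text{const}-\frac12s^\top Ps$, and the optimal action of agent $i$ is
$$a_i^*(s)=e_i^\top Ks-\gamma\,e_i^\top H^{-1}B^\top P(I+\gamma SP)^{-1}\tilde As .$$

The matrix $\mathbf H^{-1}$ is the covariance of $(s,Ks+u)$ for independent $s\sim\mathcal N(0,M^{-1})$ and $u\sim\mathcal N(0,H^{-1})$. Hence $\Omega^i$ is the covariance of $(s,\ e_i^\top Ks+u_i,\ \tilde As+Bu)$. Index its blocks by $0,1,2$. Then
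$$M=\Omega_{00}^{-1},\qquad e_i^\top K=\Omega_{10}M,\qquad\tilde A=\Omega_{20}M,$$
$$e_i^\top H^{-1}B^\top=\Omega_{12}-\Omega_{10}M\Omega_{02},\qquad S=\Omega_{22}-\Omega_{20}M\Omega_{02}.$$
These quantities determine $P$ and $a_i^*(\cdot)$.

*Estimation.* Put $G=(\Sigma^i)^{1/2}\mathbf H(\Sigma^i)^{1/2}$ and $Y=L_i(\Sigma^i)^{1/2}$. For a standard Gaussian vector $z$,
$$y=Yz+\tilde w,\qquad r=r_0-\tfrac12z^\top Gz+\xi,$$
where $\tilde w=(0,0,w)$ is independent of $(z,\xi)$. The rows of $Y$ have norm at most one, the spectrum of $G$ lies in $[1/\kappa,1]$, and $\Omega^i=YG^{-1}Y^\top$. By (2),
$$m_{yy^\top}(\beta)=Y(I+\beta G)^{-1}Y^\top+\operatorname{Cov}(\tilde w).$$
Since $q_k(0)=1$, the function $q(x)=(1-q_k(x))^2/x$ is a polynomial with $q(0)=0$. The noise term therefore drops out:
$$\langle m_{yy^\top},q\rangle=Yq(G)Y^\top .$$
On $[1/\kappa,1]$ we have $|q(x)-1/x|\le3\kappa\rho_k$. So each entry is within $3\kappa\rho_k$ of the corresponding entry of $\Omega^i$.

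Finally, $\|y_jy_l-\mathbb Ey_jy_l\|_4\le105^{1/4}+1\le5$. Formula (3), with $G$ in place of $H$ and $v=0$, gives $|\psi(\beta)|\le2D|\beta|^2$ for $|\beta|\le\frac12$. By (4), $|q(x)|\le4(8|x|)^{2k}$ for $|x|\ge1$. Lemma 1 bounds the sampling error by $(CD/k)^k/\sqrt n$. ∎
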